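# How Often Must a Safety Filter Test Its Brakes? Exploration Bounds for Control Barrier Functions with Accurate Margin Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety filter that learns online sometimes overrides its reference controller only to find out how the plant responds. We ask how many such tests are needed over an infinite horizon. We consider control-affine plants with $m$ inputs in a compact convex set of diameter $D$, a known Control Barrier Function (CBF) that is valid with margin $c$, and an input-gain error of norm at most $\eta$ in a reproducing kernel Hilbert space. The value of the CBF constraint starts with a positive margin, obeys known gain and rate bounds, and is measured at every sample. Under an explicit condition on measurement speed and accuracy, we give a controller that satisfies the CBF constraint at all times and makes at most $63(m+2)(D\eta/c)^2$ tests. This bound does not involve the horizon, the state dimension or the information gain. On a class of benchmark plants, the optimal worst-case count for deterministic controllers is $m$ times the effective dimension of the kernel, up to a logarithm, once that dimension exceeds a constant. In contrast, maintaining a backup direction certified by a Gaussian Process can take infinitely many tests even when the nominal CBF constraint is exact.

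## I. Introduction

### A. Motivation & Key Idea

A safety filter for an uncertain plant has to know which way to push when danger comes. Castañeda, Choi, Jung, Zhang, Tomlin and Sreenath [1] secure this knowledge in advance. Their filter, the GP-CBF-SOCP, is a second-order cone program built from a Gaussian Process (GP) model. It has a certified backup direction when an eigenvalue $\lambda_\dagger$ is negative, and their algorithm probes that direction whenever $\lambda_\dagger$ approaches zero. In their cruise control example, the car brakes from time to time while the road ahead is still clear.

How many of these brake tests does safety require? We call an override a *test* if the reference input was comfortably safe, or if the override did not improve on it. A filter that knows the plant never tests, so the number of tests measures the cost of learning.

Our starting point is that a backup direction must be certified wherever the model *could* be wrong. A model error of bounded norm could be hiding in any of infinitely many places, although it can be large in only a few of them. We therefore leave the model uncertified. When an intervention becomes necessary, the controller mixes a small fraction of the model's recommendation into the current input. The fraction is small enough to be safe even if the recommendation is bad, and the next measurement shows whether it was good. Tests then occur only where the model *is* wrong.

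### B. Related Work

CBFs turn set invariance into a pointwise constraint on the input [2]. The feasibility of the GP version of this constraint was characterized in [3] and used to guide exploration in [1], without a bound on the number of exploration events. Lederer et al. [4] obtain finite probing amplitudes, positive inter-event times and a sampled-data implementation when the sign of the input gain is known.

The closest result is due to Capone et al. [5]. They dispense with a backup controller and apply optimistic inputs when the filter becomes infeasible. On a compact safe set, they bound the number of exploratory samples through the maximum information gain of the kernel, and their sampling time is tied to this bound. Information gain also governs recent guarantees for safe reinforcement learning [6]. Our bound $63(m+2)(D\eta/c)^2$ removes this dependence and covers unbounded domains, and our exploratory inputs satisfy the CBF constraint too. The price is an accurate measurement at every sample, whereas [5] allows sub-Gaussian noise of any size and eventually stops measuring.

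Several of our ingredients are known. Ray et al. [7] enforce safety from the latest derivative measurement when the singular vectors of the input matrix are known. Small input perturbations identify local dynamics in [8], and reference and backup inputs are blended in [9]. Slow variation yields zero constraint violation in [10], where the whole constraint function is revealed after each round. Our counting argument follows the perceptron and its second-order version [11], [12]. Mistake bounds appear in control in [13], where they count violations of the control objective.

Finally, the gap between certifying predictions and merely making few mistakes is familiar in learning theory [14], and the eluder dimension enters the guarantees of [15] for unknown constraints. Saligrama [16] derives regret lower bounds from models that cannot be distinguished safely, and our Theorem 3 rests on an obstruction of that kind. We are not aware of earlier matching bounds on the number of tests made by a filter that never violates its constraint.

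### C. Contributions

We work with normalized kernels that have Lipschitz feature maps, and write $R=\eta/c$.

1. For the plants of Section II, under the sensing condition (8), we give a controller that is safe for all time and makes at most $63(m+2)D^2R^2$ tests (Theorem 4). Under additional norm and rate conditions, each of its inputs after the first is feasible for a GP-CBF-SOCP with a *single* data point (Theorem 5).
2. On a benchmark class, we prove a lower bound for all deterministic safe controllers (Theorem 2). A tuned version of our controller matches it up to a logarithm whenever the effective dimension is at least 16 (Corollary 1). For the two kernel families of Section VI and large $R$, the bounds match up to constants.
3. On the same class, keeping $\lambda_\dagger<0$ costs at least a Kolmogorov width dimension, which can be infinite (Theorem 1). A similar cost is unavoidable for deterministic controllers that enforce the CBF constraint from coarse readings alone (Theorem 3).

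### D. Notations

- $|\cdot|$, $\|\cdot\|$: Euclidean and Hilbert space norms
- $(s)_+=\max(s,0)$
- $h$, $h_{\rm ref}$: margin of an input and of the reference input, see (2)
- $c,\Lambda,L$: constants of Assumption 1
- $\varepsilon$: margin below which an intervention is justified
- $\Delta t$, $\omega$: sampling time and measurement error bound
- $d_{\rm eff},\Gamma,d_{\rm w}$: kernel complexities of Definition 2

## II. Problem Statement

### A. Safety with Sampled Measurements

Consider the plant

$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathcal U\subset\mathbb R^m, \tag{1}$$

where $f,g$ are unknown and locally Lipschitz. A nominal model $\tilde f,\tilde g$ and a reference controller $u_{\rm ref}:\mathbb R^n\to\mathcal U$ are given. The set $\mathcal U$ is compact and convex, has diameter $D$, and contains $e_0=0$ and the coordinate vectors $e_1,\dots,e_m$. Any compact convex neighborhood of the origin has this form after scaling.

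Let $B$ be a known $C^1$ function, let $\mathcal X_{\rm safe}=\{B\ge0\}$, and let $\gamma$ be an extended class $\mathcal K_\infty$ function. The *margin* of an input is

$$h(x,u)=L_fB(x)+L_gB(x)u+\gamma(B(x)),\qquad h_{\rm ref}(x)=h(x,u_{\rm ref}(x)). \tag{2}$$

The CBF constraint is $h\ge0$. We write $\tilde h$ for the nominal margin and $\Delta_B=h-\tilde h$.

At step $j=0,1,\dots$, the controller sees $x_j=x(j\Delta t)$ and holds an input $u_j$ for time $\Delta t$. Before the next step it receives a *reading* $z_j$ with $|z_j-h(x_j,u_j)|\le\omega$. The errors are otherwise arbitrary. Subtracting $\tilde h$ gives the kind of measurement used in [1].

**Assumption 1.** There are known constants $0<c\le\Lambda$ and $L>0$ for which the following holds. Every trajectory from $x_0$, up to and including its first exit time from $\mathcal X_{\rm safe}$, has no finite escape and satisfies:

- (i) $\max_{u\in\mathcal U}h(x,u)\ge c$;
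- (ii) $|h(x,u)-h(x,u')|\le\Lambda$ for all $u,u'\in\mathcal U$, wherever $h_{\rm ref}(x)<c$;
- (iii) $h_{\rm ref}(x(t))$ and $h(x(t),v)$, for each fixed $v\in\mathcal U$, are $L$-Lipschitz in $t$.

Condition (i) is the robust validity of the CBF assumed in [5]. We do not require $L_gB$ to be nonzero everywhere.

**Assumption 2.** For a chosen $\varepsilon\in(0,c/8]$, we have $B(x_0)\ge0$ and $h_{\rm ref}(x_0)\ge\varepsilon$.

### B. The Cost of Exploration

**Definition 1 (Test).** Step $j$ is a *test* if $u_j\ne u_{\rm ref}(x_j)$ and

$$h_{\rm ref}(x_j)\ge\varepsilon\qquad\text{or}\qquad h(x_j,u_j)\le h_{\rm ref}(x_j).$$

This definition applies to any controller, whatever its internal logic. The minimally invasive filter for the true constraint $h\ge\varepsilon'$ makes no tests if $\varepsilon'\le\varepsilon$.

**Problem 1.** Among controllers that keep $x(t)\in\mathcal X_{\rm safe}$ for all $t\ge0$, how small can the worst-case total number of tests be?

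## III. Gaussian Process Model and Safety Filter

### A. Model Uncertainty and Kernel Complexity

Let $p(x)$ be a known map into a closed convex set $\mathcal P\subset\mathbb R^d$, for instance $p(x)=x$. Let $k$ be a kernel on $\mathcal P$ with $k(p,p)=1$. We denote its reproducing kernel Hilbert space (RKHS) by $\mathcal H$ and require the feature map $\varphi(p)=k(p,\cdot)$ to be $\ell$-Lipschitz for some $\ell$. An element $F$ of $\mathcal H^m=\mathcal H\otimes\mathbb R^m$ is a row-vector-valued function, with $F(p)u=\langle F,\varphi(p)\otimes u\rangle$.

**Assumption 3.** Some $F\in\mathcal H^m$ with $\|F\|\le\eta$ satisfies

$$|L_gB(x)-L_{\tilde g}B(x)-F(p(x))|\le \frac{c}{32D}$$

along the trajectories of Assumption 1. We set $R=\eta/c>0$.

Thus the gain error need only be close to the RKHS ball. The drift error is restricted only by Assumption 1.

**Definition 2.** For $p_1,\dots,p_N\in\mathcal P$, let $\kappa_i$ be the eigenvalues of $N^{-1}[k(p_r,p_s)]_{r,s}$. With suprema over all $N$ and all such lists, define

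$$d_{\rm eff}(R)=\sup\sum_i\frac{R^2\kappa_i}{1+R^2\kappa_i},\qquad \Gamma(R)=\sup\sum_i\ln(1+R^2\kappa_i).$$

Let $d_{\rm w}(R)$ be the least dimension, possibly infinite, of a subspace $W\subset\mathcal H$ with $\operatorname{dist}(\varphi(p),W)\le1/R$ for all $p\in\mathcal P$.

The first quantity is the worst-case effective dimension of kernel regression [17]. The last is the inverse of the Kolmogorov width of the feature set. The $\kappa_i$ sum to one, and

$$\frac{s}{1+s}\le\ln(1+s)\le\min\Big\{s,\ \frac{s}{1+s}\big(1+\ln(1+s)\big)\Big\}\qquad(s\ge0).$$

Together with concavity of the logarithm, this gives, for $C\ge1$,

$$d_{\rm eff}(R)\le\Gamma(R)\le\min\big\{R^2,\ (1+\ln(1+R^2))\,d_{\rm eff}(R)\big\},\qquad \Gamma(CR)\le C^2\Gamma(R). \tag{3}$$

### B. The GP-CBF-SOCP

We use the compound kernel of [1] with all components equal to $k$. Its feature map is $\psi(x,u)=\varphi(p(x))\otimes[1,u^T]^T$. Given data with features $\psi_i$, labels $y_i$ and noise parameter $\sigma_n>0$, the posterior for $\Delta_B$ has the standard variational form

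$$\sigma_B^2(x,u)=\min_\alpha\Big\{\Big\|\psi(x,u)-\sum_i\alpha_i\psi_i\Big\|^2+\sigma_n^2|\alpha|^2\Big\},\qquad \mu_B(x,u)=\sum_i\alpha_i^*y_i, \tag{4}$$

where $\alpha^*$ is the minimizer. The GP-CBF-SOCP minimizes $|u-u_{\rm ref}(x)|^2$ subject to

$$\tilde h(x,u)+\mu_B(x,u)\ge\beta\sigma_B(x,u). \tag{5}$$

Let $\widehat{L_gB}$ be the coefficient of $u$ on the left of (5). Let $\Sigma_{L_gB}$ be the posterior covariance of the gain, so that $e^T\Sigma_{L_gB}e$ is the minimum in (4) with $\psi(x,u)$ replaced by $\varphi(p(x))\otimes[0,e^T]^T$. Then $\lambda_\dagger$ is the smallest eigenvalue of

$$\mathcal F=\beta^2\Sigma_{L_gB}-\widehat{L_gB}^T\widehat{L_gB}.$$

By [1, Thm. 2], the set of $u\in\mathbb R^m$ satisfying (5) is nonempty and hyperbolic if $\lambda_\dagger<0$. It is elliptic or empty if $\lambda_\dagger>0$. The multiplier used in [1] satisfies $\beta\ge\eta$.

## IV. Analysis of the Necessary Number of Tests

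All our lower bounds use one family of plants. The state is $(p,a,q,\tau,b)$, where $q$ is a row vector of length $m$ and $a,\tau,b$ are scalars. For a smooth curve $\Xi$, called the *script*, the dynamics are

$$\dot\tau=1,\qquad (\dot p,\dot a,\dot q)=\Xi'(\tau),\qquad \dot b=-b+a+(q+F(p))u. \tag{6}$$

Take $B=b$, $\gamma(s)=s$, $u_{\rm ref}=0$, and the unit ball as $\mathcal U$. All plants start from $(p_0,c,2ce_1^T,0,c)$, and scripts keep $p$ in $\mathcal P$. The nominal model has $F=0$ and $\Xi'=0$, so the controller does not know the route ahead. We have

$$h=a+(q+F(p))u,\qquad h_{\rm ref}=a,\qquad \Delta_B=F(p)u.$$

The *benchmark class* $\mathcal C$ consists of the plants (6) that satisfy

$$\|F\|\le\eta,\qquad |a|\le c,\qquad |\dot a|+|\dot q|+\eta\ell|\dot p|\le L,\qquad |q+F(p)|=2c\ \text{ whenever } a<c.$$

These plants meet Assumptions 1–3 with $D=2$ and $\Lambda=4c$. The rate restriction can always be met by running the script slowly.

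We begin with the strategy of keeping a backup direction.

**Theorem 1 (Cost of a backup direction).** There is a plant in $\mathcal C$ with $\Delta_B\equiv0$ and $h_{\rm ref}\equiv c$ for which the following holds. Suppose that all data are exact and that a scheme keeps $\lambda_\dagger<0$ at every sample, with $\beta\ge\eta$. Then it uses at least $d_{\rm w}(R/2)$ data points with nonzero input, counting any initial data. Each such point collected online is a test.

*Proof.* See Appendix A. ∎

The next bound applies to every deterministic safe strategy.

**Theorem 2 (Cost of safety).** Let a deterministic controller, with access to all past sampled states and exact readings, keep every plant of $\mathcal C$ in $\mathcal X_{\rm safe}$ for all time. Then on some plant of $\mathcal C$ it makes at least

$$\frac m4\Big\lfloor\frac{d_{\rm eff}(R)}{16}\Big\rfloor$$

tests. This holds for every $\Delta t>0$.

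*Proof.* See Appendices B and C. ∎

The hard plants in Theorem 2 let $L_gB$ vanish while the reference is safe, as Assumption 1 permits. The plant in Theorem 1 has a constant nonzero $L_gB$.

Precautionary testing does become necessary when the sensor cannot resolve the margin $\varepsilon$. To express this, we must prevent the controller from building a better sensor by differencing $b$.

**Theorem 3 (Cost of coarse readings).** Let $\omega\ge\varepsilon$. Suppose a deterministic controller does not use the coordinate $b$ and guarantees $h(x_j,u_j)\ge0$ for all $j$, all plants in $\mathcal C$ and all admissible reading errors. Then on some plant of $\mathcal C$ with $\Delta_B\equiv0$ it makes at least $d_{\rm w}(R/4)/2$ tests.

*Proof.* See Appendix D. ∎

## V. Safe Online Learning without a Backup Direction

### A. Proposed Safe Online Learning Strategy

The applied input is an average over $M$ slots. Each slot holds either the reference input or a recently checked input with a large margin. The checked inputs form a first-in, first-out queue $\mathcal Q$, and

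$$u(x,\mathcal Q)=u_{\rm ref}(x)+\frac1M\sum_{v\in\mathcal Q}\big(v-u_{\rm ref}(x)\big). \tag{7}$$

This input lies in $\mathcal U$ if $|\mathcal Q|\le M$. Changing one slot changes the margin only slightly, and $M$ times that change measures the value of the new entry. Each entry $v$ is stored with this measured value $s_v$.

New entries are proposed by a GP model of the gain,

$$\hat G(x)=L_{\tilde g}B(x)+\mathbf k(p(x))^T(K+\rho I)^{-1}Y.$$

Here $\rho>0$, and $K$, $\mathbf k$ and $Y$ are the Gram matrix, kernel vector and label matrix of a dataset $\mathbb D$. For empty $\mathbb D$ we set $\hat G=L_{\tilde g}B$. No posterior variance is computed.

Below, $\mathrm{Apply}(\mathcal Q)$ applies (7) at the current state for one step and returns the reading. We write $\mathcal Q+v$ for $\mathcal Q$ with $v$ appended.

**Algorithm 1: Safe learning by checked increments**

Start with $\mathcal Q$ and $\mathbb D$ empty, and set $z\gets\mathrm{Apply}(\mathcal Q)$. Then repeat the following *round*, where $\bar x$ is the state at its first step.

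1. **Release.** If $z\ge\varepsilon/2$, delete the oldest entry of $\mathcal Q$, if there is one. Set $z\gets\mathrm{Apply}(\mathcal Q)$ and end the round.
2. **Propose.** Otherwise choose $v\in\arg\max_{u\in\mathcal U}\hat G(\bar x)u$ and set $z'\gets\mathrm{Apply}(\mathcal Q+v)$.
3. **Check.** If $M(z'-z)-\frac1M\sum_{w\in\mathcal Q}s_w<c/2$, perform a *sweep*:
   - For $i=0,\dots,m$, set $z^i\gets\mathrm{Apply}(\mathcal Q+e_i)$.
   - Set $\check G=M(z^1-z^0,\dots,z^m-z^0)$.
   - Add the point $p(\bar x)$ with label $\check G-L_{\tilde g}B(\bar x)$ to $\mathbb D$.
   - Choose $v\in\arg\max_{u\in\mathcal U}\check Gu$ and set $z'\gets\mathrm{Apply}(\mathcal Q+v)$.
4. **Keep.** Set $s_v\gets M(z'-z)$, $\mathcal Q\gets\mathcal Q+v$ and $z\gets z'$.

A round takes at most $m+3$ steps. We choose an integer $M$ and require

$$M\ge\frac{8\Lambda}{\varepsilon},\qquad \omega+(m+3)L\Delta t\le\frac{c}{64\,MD\sqrt m}. \tag{8}$$

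For fixed $m$, $D$ and $\Lambda/c$, this asks that $\omega$ and $L\Delta t$ be at most a constant multiple of $\varepsilon$. The kernel does not appear in (8).

### B. Theoretical Analysis

The first lemma holds for arbitrary proposals $\hat G$. In particular, safety does not depend on the kernel being correct.

**Lemma 1.** Under Assumptions 1 and 2 and condition (8), Algorithm 1 has the following properties up to and including the first exit time from $\mathcal X_{\rm safe}$, if there is one.

- (a) Every input lies in $\mathcal U$, and $h(x(t),u(t))\ge\varepsilon/10$.
- (b) At every step, $|u_j-u_{\rm ref}(x_j)|\le\frac{8D}{c}\big(\varepsilon-h_{\rm ref}(x_j)\big)_+$.
- (c) The last step of a round is never a test.
- (d) In a round with a sweep, $|\hat G(\bar x)-L_gB(\bar x)|\ge\frac{c}{4D}$ before the update, and $|\check G-L_gB(\bar x)|\le\frac{c}{32D}$.

*Proof.* See Appendix E. ∎

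By (d), every sweep corrects a substantial model error. Only finitely many such corrections are possible.

**Lemma 2.** If Assumption 3 also holds, the total number $N$ of sweeps satisfies the following bounds.

- (a) For $\rho=1$, we have $N\le63D^2\|F\|^2/c^2$.
- (b) For $\rho=(\lfloor2\Gamma(8DR)\rfloor+1)/(8DR)^2$, we have $N\le2\Gamma(8DR)$.

*Proof.* See Appendix F. ∎

**Theorem 4 (Main result: safety for all time with boundedly many tests).** Under Assumptions 1 and 2 and condition (8), Algorithm 1 keeps $x(t)\in\mathcal X_{\rm safe}$ and satisfies Lemma 1(a) and (b) for all $t\ge0$. If Assumption 3 also holds, its total number of tests is at most

$$63(m+2)\frac{D^2\|F\|^2}{c^2}\qquad\text{or}\qquad 2(m+2)\,\Gamma(8DR),$$

for the two choices of $\rho$ in Lemma 2, respectively.

*Proof.* Suppose that $t^*=\inf\{t:B(x(t))<0\}$ is finite. Then $B(x(t^*))=0$. By Lemma 1(a), the right derivative of $B(x(t))$ at $t^*$ is at least $\varepsilon/10$, which contradicts the definition of $t^*$. Hence Lemma 1 holds for all time.

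The initial step applies the reference. A round without a sweep has one step, and a round with a sweep has $m+3$. By Lemma 1(c) there are at most $(m+2)N$ tests, and Lemma 2 bounds $N$. ∎

The choice $\rho=1$ needs no knowledge of $\eta$, and it makes no tests if the nominal gain is exact. Lemma 2 also bounds the size of the GP dataset for all time.

**Corollary 1 (Answer to Problem 1 on $\mathcal C$).** Suppose that (8) holds for some $M$, with $D=2$ and $\Lambda=4c$. Let $T^*$ be the least worst-case number of tests of a deterministic controller that is safe on $\mathcal C$. Then

$$\frac m4\Big\lfloor\frac{d_{\rm eff}(R)}{16}\Big\rfloor\le T^*\le2(m+2)\Gamma(16R)\le512(m+2)\big(1+\ln(1+R^2)\big)d_{\rm eff}(R).$$

*Proof.* Combine Theorems 2 and 4 with (3). ∎

In [1], the condition $\lambda_\dagger<0$ serves to secure recursive feasibility. That property can also be obtained without it.

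**Theorem 5 (Recursive feasibility with one data point).** Let Assumptions 1 and 2 and condition (8) hold, with $\omega>0$. Suppose that $\Delta_B$ has norm at most $\eta$ in the RKHS of the compound kernel. Suppose also that $u_{\rm ref}(x(t))$ and $\varphi(p(x(t)))$ are $V$-Lipschitz in time, with

$$\eta\big(D/M+(D+2)V\Delta t\big)\le\varepsilon/32.$$

At step $j\ge1$ of Algorithm 1, form the posterior (4) from the measurement of step $j-1$ alone, with $\sigma_n=\omega/\eta$ and $\beta=\sqrt2\,\eta$. Then $|\Delta_B-\mu_B|\le\beta\sigma_B$ everywhere, and $u_j$ strictly satisfies (5).

*Proof.* See Appendix G. ∎

On the plant of Theorem 1, Algorithm 1 applies $u\equiv0$. There $\mathcal F=\beta^2I-q^Tq$ is positive definite for $R\ge2$, so the program of Theorem 5 stays feasible and elliptic forever.

**Remark 1 (Sensor accuracy).** On $\mathcal C$, Algorithm 1 does not use $b$. For $m=1$ and $M=\lceil32c/\varepsilon\rceil$, condition (8) holds if $\omega+4L\Delta t\le\varepsilon/4224$, whereas Theorem 3 applies if $\omega\ge\varepsilon$. For single-input plants and the controllers covered by Theorem 3, the accuracy needed for a kernel-independent bound is therefore determined up to an absolute constant.

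**Remark 2 (Random noise).** Suppose that raw measurements have conditionally zero-mean errors bounded by $\sigma$. Average at least $2\sigma^2\omega_0^{-2}\ln(2(j+1)(j+2)/\delta)$ of them during step $j$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta$ all these averages are valid readings with $\omega=\omega_0+L\Delta t$. If this $\omega$ satisfies (8), Theorem 4 holds with that probability. The required sensor rate grows logarithmically with time.

## VI. Examples

### A. An Unbounded Road

Let $\mathcal P=\mathbb R^d$, and suppose that $k(p,p')\to0$ as $|p-p'|\to\infty$. The squared exponential kernel is an example. As $N$ points move apart, their Gram matrix tends to the identity, so $d_{\rm eff}(R)\ge R^2/(1+R^2/N)$. Letting $N\to\infty$ and using (3) gives $d_{\rm eff}(R)=\Gamma(R)=R^2$.

Moreover, $\varphi(p)$ tends weakly to zero as $|p|\to\infty$. Its distance from any finite-dimensional subspace therefore tends to one, so $d_{\rm w}(R)=\infty$ for $R>1$.

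### B. A Periodic Matérn Kernel

For $\nu>1$, let

$$k(p,p')=\sum_{l\in\mathbb Z^d}\bar\kappa_l\cos\big(2\pi l\cdot(p-p')\big),\qquad \bar\kappa_l\propto(1+|l|^2)^{-\nu-d/2},\qquad \sum_l\bar\kappa_l=1.$$

The $i$th largest coefficient is of order $i^{-1-2\nu/d}$. In the complex Fourier basis, every operator $N^{-1}\sum_i\varphi(p_i)\varphi(p_i)^*$ has diagonal $(\bar\kappa_l)$. For increasingly fine uniform grids, these operators converge in trace norm to $\operatorname{diag}(\bar\kappa_l)$. This limit and Hadamard's determinant inequality give

$$\sum_l\frac{R^2\bar\kappa_l}{1+R^2\bar\kappa_l}\le d_{\rm eff}(R)\le\Gamma(R)\le\sum_l\ln(1+R^2\bar\kappa_l).$$

Both sums are of order $R^{2d/(d+2\nu)}$.

For a subspace $W$ of dimension $r$, the mean of $\operatorname{dist}(\varphi(p),W)^2$ over the torus is at least the sum of all but the $r$ largest coefficients. That sum is of order $r^{-2\nu/d}$, so $d_{\rm w}(R)=\Omega(R^{d/\nu})$.

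The resulting counts on $\mathcal C$, as $R\to\infty$, are as follows. Constants in the last column depend on $d$ and $\nu$.

| Requirement | Unbounded road | Periodic Matérn |
|---|---|---|
| Keep $\lambda_\dagger<0$, counting initial data (Theorem 1) | $\infty$ | $\Omega(R^{d/\nu})$ |
| Keep $h\ge0$ from readings with $\omega\ge\varepsilon$ (Theorem 3) | $\infty$ | $\Omega(R^{d/\nu})$ |
| Stay safe under (8) (Corollary 1) | $\Theta(mR^2)$ | $\Theta(mR^{2d/(d+2\nu)})$ |

The exponent $d/\nu$ grows without bound with the dimension, while $2d/(d+2\nu)$ stays below two. For $d=10$ and $\nu=5/2$, they are $4$ and $4/3$.

## VII. Conclusion

With fast and accurate readings of the CBF margin, a filter can stay safe forever while testing only where its model is wrong. On the benchmark class, the optimal number of tests is governed by the effective dimension of the kernel. Certifying a backup direction costs at least a width dimension, which can be infinite.

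The results have limits. Our constants are conservative, and we report no experiments. While it intervenes, Algorithm 1 switches between nearby inputs and need not return the minimum-norm safe input. The lower bounds in Theorems 2 and 3 cover deterministic controllers, and the logarithmic gap in Corollary 1 remains for general kernels.

## Appendix: Proofs and Intermediate Results

### A. Proof of Theorem 1

Take $F=0$, $a\equiv c$ and $q\equiv2ce_1^T$. Let $p$ stop for longer than $\Delta t$ at each point of a countable dense subset of $\mathcal P$. Every nonzero input is a test. All labels vanish, so $\widehat{L_gB}=q$.

If infinitely many data points have nonzero input, there is nothing to prove. Otherwise let $W$ be the span of $\varphi(p_i)$ over these points. The orthogonal projection onto $W^\perp\otimes(\{0\}\times\mathbb R^m)$ annihilates every data feature, including those with zero input. Hence (4) gives

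$$e^T\Sigma_{L_gB}e\ge\operatorname{dist}(\varphi(p),W)^2\qquad\text{for }|e|=1.$$

If $\lambda_\dagger<0$, some unit vector $e$ satisfies $\beta^2e^T\Sigma_{L_gB}e<(qe)^2\le4c^2$. Thus $\operatorname{dist}(\varphi(p),W)\le2/R$ on a dense set, and by continuity on all of $\mathcal P$. It follows that $\dim W\ge d_{\rm w}(R/2)$. ∎

### B. An Intermediate Result on Unobserved Directions

**Lemma 3.** Write $\mathsf d=d_{\rm eff}(R)$ and $\vartheta=\mathsf d/(4R^2)$. Let $W\subset\mathcal H^m$ be a subspace of dimension at most $m\mathsf d/8$, and let $\Pi$ be the orthogonal projection onto $W^\perp$. Then there are $p^*\in\mathcal P$ and a subspace $E\subset\mathbb R^m$ with $\dim E\ge m/2$ such that

$$\|\Pi(\varphi(p^*)\otimes e)\|^2\ge\vartheta|e|^2\qquad\text{for all }e\in E.$$

*Proof.* Suppose not. Then for every $p$, the quadratic form $e\mapsto\|\Pi(\varphi(p)\otimes e)\|^2$ has more than $m/2$ eigenvalues below $\vartheta$. Let $P_p$ project onto the span of the corresponding eigenvectors. For any $p_1,\dots,p_N$, put

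$$A=\frac1N\sum_i\varphi(p_i)\varphi(p_i)^*,\qquad A'=\frac1N\sum_i\varphi(p_i)\varphi(p_i)^*\otimes P_{p_i},\qquad Z=A'(A'+R^{-2})^{-1}.$$

Since $A'\preceq A\otimes I$, inversion reverses order, and $\operatorname{tr}P_{p_i}\ge m/2$, we have

$$\operatorname{tr}Z\ge\operatorname{tr}\big[A'\big((A+R^{-2})^{-1}\otimes I\big)\big]\ge\frac m2\operatorname{tr}\big[A(A+R^{-2})^{-1}\big].$$

Also $Z\preceq I$ and $Z\preceq R^2A'$. Splitting the trace over $W$ and $W^\perp$ gives

$$\operatorname{tr}Z\le\dim W+R^2\operatorname{tr}(\Pi A'\Pi)\le\frac{m\mathsf d}{8}+R^2m\vartheta=\frac{3m\mathsf d}{8}.$$

The nonzero eigenvalues of $A$ are those of the normalized Gram matrix. Taking the supremum over all lists yields $\mathsf d/2\le3\mathsf d/8$. This is impossible because $0<\mathsf d\le R^2$. ∎

### C. Proof of Theorem 2

A step with zero input reveals nothing about $F$. A step with nonzero input affects the reading and the next sampled state only through two bounded linear functionals of $F$:

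$$F(p(t_j))u_j\qquad\text{and}\qquad\int_{t_j}^{t_{j+1}}e^{-(t_{j+1}-t)}F(p(t))u_j\,dt,$$

where $t_j=j\Delta t$. We identify functionals with elements of $\mathcal H^m$.

Let $r=\lfloor\mathsf d/16\rfloor$, which we may assume is positive. We build the script in stages. Each stage begins and ends at a sampling time, with the script at rest and $a=c$. After $i$ stages, let $T$ be the number of tests so far. We maintain a subspace $W\subset\mathcal H^m$ and a function $\bar F\in W$ with these properties:

- All $F\in\bar F+W^\perp$ produce the same sampled history. They also produce the same gain, of norm $2c$, at every past time with $a<c$.
- We have $\|\bar F\|^2\le i\eta^2/r$, $T\ge mi/4$ and $\dim W\le2T+mi$.

Initially $W=\{0\}$ and $\bar F=0$. If $T\ge mr/4$, we freeze the script and take $F=\bar F$, which proves the theorem. Otherwise $i<r$ and $\dim W\le3mr/2\le m\mathsf d/8$, and we construct another stage.

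*Choosing the location.* Take $p^*$ and $E$ from Lemma 3, and let $\mathcal V=\Pi(\varphi(p^*)\otimes E)$. Then $\dim\mathcal V=\dim E$. For a nonzero $\chi=\Pi(\varphi(p^*)\otimes e)\in\mathcal V$, we have $\chi(p^*)e=\|\chi\|^2\ge\sqrt\vartheta\,|e|\,\|\chi\|$, and hence $|\chi(p^*)|\ge\sqrt\vartheta\,\|\chi\|$. After scaling so that $|\chi(p^*)|=2c$,

$$\|\chi\|^2\le4c^2/\vartheta\le\eta^2/r. \tag{9}$$

Extend the script by moving $(p,q)$ to $(p^*,-\bar F(p^*))$ with $a=c$. Then lower $a$ to $-c$ and hold it there.

*Forcing tests.* Let $J=\lceil\dim E/2\rceil\ge m/4$. Simulate the controller with $F=\bar F$, and take its first $J-1$ nonzero inputs in this stage, or all of them if there are fewer. They contribute at most $2(J-1)<\dim\mathcal V$ functionals. So some $\chi\in\mathcal V$ with $|\chi(p^*)|=2c$ is annihilated by all of them.

Since $\chi\perp\bar F$, inequality (9) shows that both plants $F=\bar F\pm\chi$ belong to $\mathcal C$. They reproduce the simulated history until a $J$th nonzero input is chosen. Such an input must be chosen, because otherwise $b\to-c$ and safety fails. Fix the sign of $\chi$ so that $\chi(p^*)u\le0$ for this input.

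On the plant $\bar F+\chi$, all $J$ inputs are tests. Indeed, at each of these samples either $a=c\ge\varepsilon$, or $(p,q)=(p^*,-\bar F(p^*))$ and $h-h_{\rm ref}=\chi(p^*)u\le0$.

*Closing the stage.* After the $J$th input, and once $a$ has reached $-c$, return $a$ to $c$ while keeping $(p,q)$ fixed. Replace $\bar F$ by $\bar F+\chi$. Add to $W$ the space $\varphi(p^*)\otimes\mathbb R^m$ and the functionals of all nonzero inputs of this stage that were chosen while $a=c$. Those inputs are tests, so the dimension bound is preserved.

The functionals of all other inputs of the stage lie in $\varphi(p^*)\otimes\mathbb R^m$, and the enlarged $W$ contains $\chi$. All the properties therefore hold for $i+1$. The construction ends after at most $r$ stages. ∎

### D. Proof of Theorem 3

Take $F=0$, $q\equiv2ce_1^T$ and exact readings. In each stage the script moves to a point $p^*$ with $a=c$, lowers $a$ monotonically to $-c$, waits longer than $\Delta t$, and returns $a$ to $c$. Let $W\subset\mathcal H$ be spanned by the features of all earlier points $p^*$ and of all sampled positions at which the input was nonzero.

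If $\dim W<d_{\rm w}(R/4)$, choose the next $p^*$ so that the projection $\chi$ of $\varphi(p^*)$ onto $W^\perp$ has norm greater than $4/R$. The function $F'=-2q\chi/\|\chi\|^2$ has norm less than $\eta$. It vanishes at all the points that define $W$, and it satisfies $q+F'(p^*)=-q$. With the script frozen after this stage, $F'$ gives another plant of $\mathcal C$.

We claim that the controller applies a nonzero input in this stage before the first sample with $a<\varepsilon$. Otherwise the history up to that sample is consistent with both plants. Continue it with the readings $z_j=a(t_j)$. As long as both plants are consistent, the guarantee forces $a(t_j)\pm qu_j\ge0$. Hence $|qu_j|\le a(t_j)<\varepsilon\le\omega$, and the new reading is again consistent with both. This continues to a sample with $a<0$, where the two inequalities cannot both hold.

Each stage therefore contains a test. Every nonzero input away from the points $p^*$ is also a test, so $\dim W$ is at most twice the number of tests. If the construction stops, there have been at least $d_{\rm w}(R/4)/2$ tests. If it never stops, there are infinitely many. ∎

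### E. Proof of Lemma 1

Put $\theta=\omega+(m+3)L\Delta t$ and $\zeta=M\theta$. Since $D\ge1$ and $\Lambda\ge c$, condition (8) gives

$$\zeta\le\frac{c}{64},\qquad \theta\le\frac{\varepsilon}{512},\qquad \theta\le\frac{c}{8M},\qquad \frac\Lambda M\le\frac\varepsilon8.$$

Let $S(x,v)=h(x,v)-h_{\rm ref}(x)$. For $|\mathcal Q|\le M$, the margin of (7) is

$$H(x,\mathcal Q)=h_{\rm ref}(x)+\frac1M\sum_{v\in\mathcal Q}S(x,v).$$

It is a convex combination of $h_{\rm ref}(x)$ and the values $h(x,v)$, so it is $L$-Lipschitz in time for fixed $\mathcal Q$.

We prove three statements by induction over rounds. In them, $\mathcal Q$ is the queue at the end of a round and $x^-$ is the state at that round's last step.

- **(P1)** We have $|\mathcal Q|\le M$. Each entry $v$ satisfies $h(\bar x_v,v)\ge c/2-8\zeta$ and $|s_v-S(\bar x_v,v)|\le2\zeta$, where $\bar x_v$ is the first state of the round that appended it.
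- **(P2)** We have $H(x^-,\mathcal Q)\ge\varepsilon/4$.
- **(P3)** If $\mathcal Q$ is nonempty, then $H(x^-,\mathcal Q)\le3\varepsilon/4$.

They hold after the initial step by Assumption 2. Assume that they hold after every earlier round.

*Entries stay valid.* Suppose an entry is appended at position $\pi\le M$, counted from the oldest, and survives $n_-$ deletions and $n_+$ further insertions. Then $n_-\le\pi-1$ and $\pi+n_+-n_-\le M$, so $n_-+n_+\le2M-2$. Every round with a nonempty queue makes one deletion or one insertion. Including its own round and the current one, an entry is therefore at most $2M(m+3)$ steps old.

Over that period, $h(\cdot,v)$ and $h_{\rm ref}$ each change by at most $2\zeta$. Throughout it,

$$h(x,v)\ge c/2-10\zeta\ge c/4,\qquad |s_v-S(x,v)|\le6\zeta. \tag{10}$$

Suppose that $H(x,\mathcal Q)\le\varepsilon$ at such a state. Since $H$ is a convex combination and $\varepsilon\le c/8$, (10) implies

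$$|\mathcal Q|<M,\qquad h_{\rm ref}(x)\le\varepsilon,\qquad S(x,v)\ge\frac c8\ \ (v\in\mathcal Q),\qquad H(x,\mathcal Q)-h_{\rm ref}(x)\ge\frac{c|\mathcal Q|}{8M}. \tag{11}$$

In particular, Assumption 1(ii) applies at $x$.

*A round with $z\ge\varepsilon/2$.* Before the deletion, $H(\bar x,\mathcal Q)\ge\varepsilon/2-\theta$. If the queue is empty, this proves (P2), and the other statements are trivial. Otherwise (P3) gives $H(\bar x,\mathcal Q)\le3\varepsilon/4+\theta$, so (11) applies. The deletion lowers $H$ by at least $c/(8M)\ge\theta$ and by at most $\Lambda/M\le\varepsilon/8$. Thus (P1)–(P3) persist.

*A round with $z<\varepsilon/2$.* Let $\mathcal Q$ be the queue at the start. Every sampled state $x$ of the round is at most $m+3$ steps after $x^-$, so

$$\varepsilon/4-\theta\le H(x,\mathcal Q)\le\varepsilon/2+\theta. \tag{12}$$

By (11), there is a free slot and Assumption 1(ii) applies. Hence, for every $w\in\mathcal U$,

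$$\varepsilon/8-\theta\le H(x,\mathcal Q+w)\le3\varepsilon/4. \tag{13}$$

This proves (P3).

Each reading used in the round, including $z$, is within $\theta$ of the corresponding value of $H(\bar x,\cdot)$. Therefore

$$|M(z'-z)-S(\bar x,v)|\le2\zeta,\qquad |\check G-L_gB(\bar x)|\le2\sqrt m\,\zeta\le\frac{c}{32D}. \tag{14}$$

By (10) and (14), the quantity checked in line 3 is within $8\zeta$ of $h(\bar x,v)-H(\bar x,\mathcal Q)$. Also, if $v$ maximizes $G'u$ over $\mathcal U$ for some row vector $G'$, comparison with a maximizer of $h(\bar x,\cdot)$ gives

$$h(\bar x,v)\ge c-D\,|G'-L_gB(\bar x)|. \tag{15}$$

If the proposal passes the check, then $h(\bar x,v)\ge c/2-8\zeta$, because $H(\bar x,\mathcal Q)\ge0$. If it fails, then

$$h(\bar x,v)<c/2+8\zeta+\varepsilon\le3c/4.$$

In that case (15) gives $|\hat G(\bar x)-L_gB(\bar x)|\ge c/(4D)$, which together with (14) proves (d). The replacement chosen after the sweep has margin at least $31c/32$ at $\bar x$, by (14) and (15). So (P1) holds in both cases.

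At the last step of the round, the new entry satisfies (10), and hence $S(x,v)\ge c/8$. By (12), the margin at that step is at least $\varepsilon/4-\theta+c/(8M)\ge\varepsilon/4$. This proves (P2) and completes the induction.

*Conclusions.* By (P2) and (13), every sampled margin is at least $\varepsilon/8-\theta$. The margin falls by at most $\theta$ during a hold interval, and no applied list has more than $M$ entries. This proves (a). Each bound at time $t$ used Assumption 1 only on $[0,t]$.

If a round ends with an empty queue, its last step applies the reference. Otherwise (P3) and (11) give $h_{\rm ref}<H\le3\varepsilon/4$ at that step. This proves (c).

Finally, every nonempty applied list is $\mathcal Q$ or $\mathcal Q+w$, for a queue that satisfies (10) and $H(x,\mathcal Q)\le3\varepsilon/4$. Using (11) and $1/M\le\varepsilon/(8c)$, we obtain

$$|u-u_{\rm ref}(x)|\le D\,\frac{|\mathcal Q|+1}{M}\le\frac{8D}{c}\big(\varepsilon-h_{\rm ref}(x)\big),$$

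which proves (b). ∎

### F. Proof of Lemma 2

Let $(p_i,y_i)$, $i=1,\dots,N$, be the first $N$ points added to $\mathbb D$. Let $\mu_i$ and $\sigma_i^2\le1$ be the posterior mean and variance at $p_i$ given the earlier points. Lemma 1(d) and Assumption 3 give

$$|y_i-\mu_i|\ge\frac{7c}{32D}\ge\frac{c}{5D},\qquad |y_i-F(p_i)|\le\frac{c}{16D}.$$

We use the kernel ridge regression identity [18], applied to each output coordinate:

$$\sum_{i=1}^N\frac{|y_i-\mu_i|^2}{\rho+\sigma_i^2}=\min_{F'\in\mathcal H^m}\Big\{\|F'\|^2+\frac1\rho\sum_{i=1}^N|y_i-F'(p_i)|^2\Big\}.$$

Both sides equal $\operatorname{tr}\,Y^T(K+\rho I)^{-1}Y$, the left side by Cholesky factorization. The same factorization gives $\det(I+K/\rho)=\prod_i(1+\sigma_i^2/\rho)$.

Take $F'=F$, multiply by $25D^2\rho/c^2$, and use $(5/16)^2\le1/10$. This yields

$$\sum_{i=1}^N\frac{1}{1+\sigma_i^2/\rho}\le\frac{25D^2\rho\|F\|^2}{c^2}+\frac N{10}. \tag{16}$$

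For $\rho=1$, the left side is at least $N/2$, which proves (a).

For (b), suppose that $N=\lfloor2\Gamma(8DR)\rfloor+1$ sweeps occur, so that $\rho=N/(8DR)^2$. Since $1/(1+s)\ge1-\ln(1+s)$, the left side of (16) is at least

$$N-\ln\det(I+K/\rho)\ge N-\Gamma(8DR)>N/2.$$

The right side is at most $(25/64+1/10)N<N/2$, a contradiction. ∎

### G. Proof of Theorem 5

Write $\psi_j=\psi(x_j,u_j)$. The single label differs from $\langle\Delta_B,\psi_{j-1}\rangle$ by at most $\omega$. With $\alpha^*$ as in (4), the Cauchy–Schwarz inequality gives

$$|\Delta_B-\mu_B|\le\eta\|\psi-\alpha^*\psi_{j-1}\|+\omega|\alpha^*|\le\sqrt2\,\eta\,\sigma_B.$$

Consecutive steps of Algorithm 1 differ in at most one slot, so $|u_j-u_{j-1}|\le D/M+V\Delta t$. Since $|[1,u^T]|\le1+D$ on $\mathcal U$, it follows that

$$\|\psi_j-\psi_{j-1}\|\le D/M+(D+2)V\Delta t.$$

Taking $\alpha=1$ in (4) and using $\omega\le\varepsilon/512$, we obtain

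$$2\beta\sigma_B(x_j,u_j)\le2\sqrt2\,(\varepsilon/32+\omega)<\varepsilon/10.$$

By Theorem 4, at $(x_j,u_j)$ we therefore have $\tilde h+\mu_B-\beta\sigma_B\ge h-2\beta\sigma_B>0$. ∎
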